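# THE HELD–KARP ASCENT METHOD AND THE NEAREST ITERATE

Claude

*Autonomous unpublished manuscript*

Held and Karp estimated how closely their ascent method, run with a constant positive step size, approaches the best 1-tree bound for the symmetric traveling-salesman problem. A proof of their theorem in a few lines is presented. Because vertex degrees are integers, the iterates lie on a grid, and so one of them is nearest to a given maximum point. The single step leaving that iterate yields the estimate. No inequalities are summed and no convergence theorem is used. The argument also shows that infinitely many iterates actually meet the estimate, which was originally stated for a supremum.

## 0. Introduction

In [7], Held and Karp used minimum spanning trees to construct a function $w(\pi)$ whose values are lower bounds on the cost of an optimum tour. In [8] they gave an iteration for maximizing this function approximately. Their main result, theorem 1 of [8], bounds the error of the iteration when the step size is constant. Its proof passes through three lemmas and depends on the convergence of Fejér-monotone sequences, taken from the work of Motzkin and Schoenberg on linear inequalities [9].

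The iteration is now recognized as a subgradient method [11]; the history is told in [5]. The simplest earlier proofs known to us have two stages. The first estimates the change, during one step, in the squared distance from a maximum point. The second accumulates these estimates over many steps, either by averaging them [2] or by showing that a uniform decrease would make the squared distance negative [3], [10].

The proof given here replaces the second stage by the choice of an iterate nearest to the maximum point. From the first stage it needs only a criterion for the distance to decrease. The choice is possible because the directions of the steps are integer vectors, a fact which the proofs just cited do not use. We obtain the whole of Held and Karp's theorem, for arbitrary real weights, starting point and positive step size, with a slightly stronger conclusion.

The ingredients are old. The one-step criterion is essentially the contrapositive of lemma 2 of [8], and is proved afresh below. Choosing the point of an orbit nearest to a target is a classical device for reflection groups (see, for example, the treatment of Weyl chambers in [6]). The finiteness of a bounded set of integer iterates is familiar in connection with the perceptron cycling theorem [1]. Our contribution is their combination into a proof of the constant-step estimate, of which we know no earlier appearance.

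Section 1 fixes the notation and section 2 contains the entire proof. Sections 3 and 4 are supplementary.

## 1. The 1-tree bound and the ascent iteration

We begin with the setting of [8]. The edges of the complete graph on $\{1, 2, \ldots, n\}$, $n \geq 3$, carry real weights. A *1-tree* consists of a spanning tree on $\{2, \ldots, n\}$ and two distinct edges incident on vertex 1. Let $c_k$ be the weight of the $k$-th 1-tree, and let $v_k$ be the vector whose $i$-th component is the degree of vertex $i$ in that 1-tree, less 2. Thus $v_k \in \mathbb{Z}^n$. For $\pi \in \mathbb{R}^n$, put

$$w(\pi) = \min_k \, [c_k + \pi \cdot v_k]. \tag{1}$$

Every tour is a 1-tree with $v_k = 0$, so $w(\pi)$ never exceeds the weight of an optimum tour. Maximizing $w$ therefore amounts to a feasible and bounded linear program, and the maximum is attained.

Fix a step size $t > 0$ and a starting point $\pi^0 \in \mathbb{R}^n$. At step $m$, let $k_m$ be any index attaining the minimum in (1) at $\pi^m$, and set

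$$v^m = v_{k_m}, \qquad \pi^{m+1} = \pi^m + t v^m. \tag{2}$$

Ties may be broken in any way. Throughout, $\|\ \|$ is the Euclidean norm.

## 2. A proof of the error estimate

The following lemma says what can be learned from a step which fails to approach a given point.

**Lemma 1:**

Let $x \in \mathbb{R}^n$. If $\|x - \pi^{m+1}\| \geq \|x - \pi^m\|$, then

$$w(x) \leq w(\pi^m) + \tfrac12 t \|v^m\|^2. \tag{3}$$

**Proof:**

Since $x - \pi^{m+1} = (x - \pi^m) - t v^m$, squaring the hypothesis gives $(x - \pi^m) \cdot v^m \leq \frac12 t \|v^m\|^2$. Hence, by (1),

$$w(x) \leq c_{k_m} + x \cdot v^m = w(\pi^m) + (x - \pi^m) \cdot v^m \leq w(\pi^m) + \tfrac12 t \|v^m\|^2. \qquad \blacksquare$$

Geometrically, the right side of (3) is the value of the function $c_{k_m} + x \cdot v^m$ on the perpendicular bisector of the step. On the side of the bisector containing $\pi^m$ this function is smaller, and $w$ nowhere exceeds the function.

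It remains to find such a step. Inequality (5) below is theorem 1 of [8].

**Theorem 1:**

For any $t > 0$ and any $\pi^0$, the iteration (2) satisfies

$$w(\pi^m) \geq \max_\pi w(\pi) - \tfrac12 t \|v^m\|^2 \quad \text{for infinitely many } m. \tag{4}$$

In particular,

$$\sup_m w(\pi^m) \geq \max_\pi w(\pi) - \tfrac12 t \limsup_{m \to \infty} \|v^m\|^2. \tag{5}$$

**Proof:**

Let $x$ maximize $w$. The iterates lie on the grid $\pi^0 + t\mathbb{Z}^n$, which has only finitely many points in any ball. So, for each $M$, some $\pi^m$ with $m \geq M$ is nearest to $x$ among $\pi^M, \pi^{M+1}, \ldots$. Its successor is no nearer, and lemma 1 applies. Since $M$ is arbitrary, (4) follows.

By (4), infinitely many of the numbers $\frac12 t\|v^m\|^2$ are at least $w(x) - \sup_l w(\pi^l)$. Hence so is their upper limit, and this is (5). $\blacksquare$

Statement (4) gives more than (5). Let $L = \limsup_{m\to\infty} \|v^m\|^2$. There are finitely many 1-trees, so $\|v^m\|^2 \leq L$ for all large $m$. Thus infinitely many iterates satisfy

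$$w(\pi^m) \geq \max_\pi w(\pi) - \tfrac12 tL,$$

whereas (5) leaves open the possibility that this level is approached but never reached.

The choice of the nearest iterate did not depend on $x$ being a maximum point, nor on which 1-trees appear in (1). Therefore (3) holds infinitely often for every fixed $x$, even if the minimum in (1) is restricted to a nonempty subfamily of the 1-trees. This covers the derived problems in the branch-and-bound procedure of [8], including those for which the restricted function is unbounded above.

### Comparison with the usual proof

The arguments in [2], [3] and [10] rest on the inequality which, in our notation, reads

$$\|x - \pi^{m+1}\|^2 \leq \|x - \pi^m\|^2 - 2t\,(w(x) - w(\pi^m)) + t^2 \|v^m\|^2. \tag{6}$$

Its derivation takes the same work as lemma 1. From there, (5) is reached in one of two ways:

(a) Sum (6) over $N$ steps, discard the last squared distance, divide by $2tN$, and let $N \to \infty$, bounding the upper limit of the averages of $\|v^m\|^2$ by $L$.

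(b) Suppose that (5) fails, and extract a positive margin and an index beyond which (6) gives a decrease by that margin. Then iterate until the squared distance becomes negative.

Both must keep account of how much the distance changes. In the proof of theorem 1 it matters only that the distance cannot decrease forever, so the summation, the averaging and the margin all disappear. This is the full extent of the simplification. Example 2 below shows that it is more than a rewording, since (4) is not a consequence of (6) alone.

## 3. General concave functions

Integrality is part of the problem treated in [8], so theorem 1 adds no hypothesis to Held and Karp's. For a general concave function a nearest iterate may not exist. One can then add a small penalty to the quantity being minimized, in the spirit of Ekeland's variational principle [4]. The resulting estimate is known (cf. [2], [3]). We include it to show that it too follows from a single well-chosen step.

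**Theorem 2:**

Let $f : \mathbb{R}^n \to \mathbb{R}$ be concave, let $t > 0$, and let $\pi^{m+1} = \pi^m + t v^m$, where

$$f(y) \leq f(\pi^m) + (y - \pi^m) \cdot v^m \quad \text{for all } y \text{ and } m. \tag{7}$$

Then, for every $x \in \mathbb{R}^n$, $\epsilon > 0$ and integer $M \geq 0$, there is an $m$ such that

$$M \leq m \leq M + \frac{\|x - \pi^M\|^2}{2t\epsilon} \qquad \text{and} \qquad f(x) \leq f(\pi^m) + \tfrac12 t\|v^m\|^2 + \epsilon.$$

**Proof:**

The quantity $\|x - \pi^m\|^2 + 2t\epsilon m$ tends to infinity with $m$, so we may choose $m \geq M$ to minimize it. Comparison with the index $M$ gives $2t\epsilon(m - M) \leq \|x - \pi^M\|^2$. Comparison with the index $m + 1$ gives

$$\|x - \pi^m\|^2 \leq \|x - \pi^m - t v^m\|^2 + 2t\epsilon;$$

i.e., $(x - \pi^m) \cdot v^m \leq \frac12 t\|v^m\|^2 + \epsilon$. Now apply (7) with $y = x$. $\blacksquare$

Since $M$, $\epsilon$ and $x$ are arbitrary, (5) holds for $f$, with the maximum replaced by a supremum, whenever $\limsup_{m\to\infty} \|v^m\|^2$ is finite.

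## 4. Examples

**Example 1.** The coefficient $\frac12$ in (4) and (5) cannot be reduced. Take $n = 4$ with all weights zero, and let $e_i$ denote the $i$-th unit vector. A 1-tree is either a tour or a triangle through vertex 1 with a pendant edge at one of its other two vertices. The vectors $v_k$ are therefore $0$ and the differences $e_i - e_j$ for distinct $i, j \in \{2, 3, 4\}$. Hence

$$w(\pi) = \min(\pi_2, \pi_3, \pi_4) - \max(\pi_2, \pi_3, \pi_4), \qquad \max_\pi w(\pi) = 0.$$

Start at $\pi^0 = \frac12 t(e_2 - e_3)$. Then $v^0 = e_3 - e_2$ is forced, and $\pi^1 = -\pi^0$. By symmetry the iteration alternates between these two points. For every $m$ we have $w(\pi^m) = -t$ and $\|v^m\|^2 = 2$, so equality holds in (4) and (5).

**Example 2.** Conclusion (4) does not extend to all concave functions. On the real line take $f(\pi) = -\pi \cdot \pi$, with $t = \frac14$ and $\pi^0 = 1$. Then $v^m = -2\pi^m$ and $\pi^m = 2^{-m}$, so that

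$$f(\pi^m) + \tfrac12 t\|v^m\|^2 = -\tfrac12 \cdot 4^{-m} < 0 = \max_\pi f(\pi)$$

for every $m$. Yet (6), with $f$ in place of $w$, holds at every step, because it follows from (7).

## References

[1] H.D. Block and S.A. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proceedings of the American Mathematical Society* 26 (1970) 229–235.

[2] S. Boyd and A. Mutapcic, "Subgradient methods," Notes for EE364b, Stanford University (2008).

[3] N. Dwork, C. Tsao, J. Balbás, C. Coleman and J.M. Pauly, "Bounds on the distance of subgradient trajectories to the optimal set," arXiv:2611.31773 (2026).

[4] I. Ekeland, "On the variational principle," *Journal of Mathematical Analysis and Applications* 47 (1974) 324–353.

[5] J.-L. Goffin, "Subgradient optimization in nonsmooth optimization (including the Soviet revolution)," *Documenta Mathematica*, Extra Volume ISMP (2012) 277–290.

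[6] B.C. Hall, *Lie groups, Lie algebras, and representations*, 2nd ed. (Springer, 2015).

[7] M. Held and R.M. Karp, "The traveling-salesman problem and minimum spanning trees," *Operations Research* 18 (1970) 1138–1162.

[8] M. Held and R.M. Karp, "The traveling-salesman problem and minimum spanning trees: Part II," *Mathematical Programming* 1 (1971) 6–25.

[9] T. Motzkin and I.J. Schoenberg, "The relaxation method for linear inequalities," *Canadian Journal of Mathematics* 6 (1954) 393–404.

[10] A. Nedić and D.P. Bertsekas, "Incremental subgradient methods for nondifferentiable optimization," *SIAM Journal on Optimization* 12 (2001) 109–138.

[11] N.Z. Shor, *Minimization methods for non-differentiable functions* (Springer, 1985).
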